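\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{classical}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C^+}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\hol}{\mathrm{hol}}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Regularization by free noise:\\ a local Zvonkin theorem for free diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $dX_t=b(X_t)\,dt+dS_t$ for one bounded self-adjoint variable, where $S$ is a free Brownian motion and the bounded drift $b$ need not be Lipschitz. We prove that if $b$ is H\"older of any exponent $\alpha>0$, there is a unique strong solution on a positive time interval, provided that $G_0+b$ stays away from zero near the spectrum of $X_0$. Here $G_0$ is the Cauchy transform of $X_0$. This condition holds for every $b$ when $X_0$ is a scalar or has finite spectrum. It can be replaced by a lower bound of order $r^d$ on the initial mass of intervals of radius $r$ centered in the spectrum, if $\alpha>\max(1/2,d-1)$. In that setting we obtain global solutions for invariant initial laws and for small perturbations of the Ornstein--Uhlenbeck drift. We also show that, for every bounded uniformly continuous drift, the free Fokker--Planck equation contracts the Kolmogorov distance at all times. As an application, on the intervals where we prove uniqueness, the matrix diffusions with bounded drift converge jointly with their driving noise.
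\end{abstract}

\section{Introduction}

An ordinary differential equation with a H\"older vector field can have many solutions, as in Peano's example $\dot x=\operatorname{sign}(x)|x|^\alpha$. Zvonkin \cite{Zv} and Veretennikov \cite{Ve} discovered that adding a Brownian motion removes this defect: the solution becomes unique, and it is a function of the noise. Such \emph{regularization by noise} is now known for many driving processes, including stable ones \cite{TTW,Pr}.

\medskip
In free probability, Biane and Speicher developed a stochastic calculus for the free Brownian motion \cite{BS1} and solved
\begin{equation}\label{sde}
X_t=X_0+\int_0^t b(X_s)\,ds+S_t
\end{equation}
for locally operator Lipschitz drifts satisfying a growth condition \cite{BS2}. More general coefficients were treated by Kargin \cite{Ka}, and recently by Wei and Yin \cite{WY} and by Jekel, Kemp and Nikitopoulos \cite{JKN}, who allow locally Lipschitz scalar functions. Whether the solution belongs to the algebra generated by $X_0$ and the noise matters for operator algebras. Shlyakhtenko \cite{Sh} and Dabrowski \cite{Da} used this property to bound the microstates free entropy dimension from below, for analytic and for Lipschitz conjugate variables respectively. All these results rest on a hypothesis of Lipschitz type.

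\medskip
After associating a diffusion with the Stein kernel of a free moment map, Diez \cite[Open Questions]{Di} asked for a theory of free stochastic equations with irregular coefficients. He proposed as models the work of Figalli \cite{Fi} on stochastic equations, that of Le Bris and Lions \cite{LL} on Fokker--Planck equations, and the Lusin--Lipschitz estimates used for rough flows \cite{CD}.

The classical arguments do not transfer directly. In the $N\times N$ matrix version of \eqref{sde}, the noise in each coordinate vanishes as $N\to\infty$. In the limit, the generator has order one, like the drift that it should control, and its diffusive part degenerates at the edges of the spectrum. If $X_t$ has density $\rho$ and Cauchy transform $G$, the principal symbol is formally
\[
i\xi\,\bigl(b(x)+\re G(x+i0)\bigr)-\pi\rho(x)|\xi|,
\]
whose modulus is $|\xi|\,|G(x+i0)+b(x)|$.

\medskip
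Our aim is to show that free noise nevertheless regularizes. The main result, Theorem \ref{main}, says that for a bounded H\"older drift of \emph{any} positive exponent, \eqref{sde} has a unique strong solution for a positive time, provided that $|G+b|$ is initially bounded below near the spectrum. This covers every such drift when $X_0$ is a scalar, and hence Peano's example.

The condition fails at a motionless edge, for instance at equilibrium. Theorem \ref{thick} allows such edges when $\alpha>\max(1/2,d-1)$ and the initial law satisfies a lower mass bound of exponent $d$. It leads to global solutions at equilibrium and near the Ornstein--Uhlenbeck drift (Corollary \ref{global}). Both theorems use Theorem \ref{fp}, by which the law of $X_t$ is unique for all times, all initial laws and all bounded uniformly continuous drifts. We treat one variable and additive noise only, and we do not claim pathwise uniqueness for arbitrary initial laws.

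\medskip
The Fokker--Planck equation has been studied through viscosity solutions and comparison principles by Bertucci, Debbah, Lasry and Lions \cite{BDLL}, and some non-Lipschitz drifts are considered in \cite[Section 5]{BLL}. Our proof of Theorem \ref{fp} is also a maximum principle, but it applies directly to weak solutions. Following resolvents along complex characteristics is a standard tool \cite{Bi,HL}, which has also been used for products of two resolvents \cite{CES}. Removing a drift by a change of variable is Zvonkin's idea, and our passage from uniqueness to strong existence follows Gy\"ongy and Krylov \cite{GK}. The new ingredients are a bilinear estimate which replaces the Lusin--Lipschitz property, and a complex change of variable attached to each characteristic.

\section{Definitions and notations}\label{defs}

Let $(\mathcal M,\tau)$ be a von Neumann algebra with a faithful normal tracial state and a filtration $(\mathcal A_t)$. A free Brownian motion is an adapted self-adjoint process with $S_0=0$ such that $S_t-S_s$ is centered semicircular of variance $t-s$ and free from $\mathcal A_s$.

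Unless stated otherwise, $b$ is real, bounded and uniformly continuous. In Sections \ref{defs}--\ref{lusin} and Lemma \ref{edge} it may also depend on time, with joint uniform continuity. For $0<\theta<1$ we write $[f]_\theta$ for the H\"older seminorm and $\|f\|_{C^\theta}=\|f\|_\infty+[f]_\theta$.

\begin{definition}
A \emph{solution} is an adapted, norm continuous, self-adjoint process satisfying \eqref{sde}. It is \emph{strong} if $X_t\in W^*(X_0,S_s:s\le t)$ for all $t$. \emph{Pathwise uniqueness} holds on $[0,T]$ for the initial law $\mu_0$ if, in every filtered space, two solutions with the same noise and the same initial value of law $\mu_0$ agree on $[0,T]$. The equation is \emph{well posed} if, in addition, a strong solution exists.
\end{definition}

Let $\mu_t$ be the law of $X_t$ and $\Sigma_t$ its support, which is the spectrum of $X_t$. Every point of $\Sigma_t$ is within $2\sqrt t+t\|b\|_\infty$ of $\Sigma_0$. For $z=E+i\eta\in\Cp$, set
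\[
R_z(x)=\frac1{z-x},\qquad G_t(z)=\int R_z\,d\mu_t,\qquad n_t(z)=\int|R_z|^2\,d\mu_t .
\]
Thus $\im G_t=-\eta n_t$ and $|G_t|\le\sqrt{n_t}$. The free difference quotient and the generator are
\[
\J\phi(x,x')=\frac{\phi(x)-\phi(x')}{x-x'},\qquad
L_t\phi(x)=b(x)\phi'(x)+\int\partial_x\J\phi(x,x')\,d\mu_t(x').
\]
In particular $\J R_z=R_z\otimes R_z$ and $L_tR_z=(b+G_t(z))R_z^2$.

Given two solutions, let $\gamma_t$ be the probability measure on $\R^2$ such that
\[
\int\phi(x)\psi(y)\,d\gamma_t=\tau(\phi(X_t)\psi(Y_t)).
\]
It is the joint spectral measure, at the vector $1\in L^2(\mathcal M)$, of left multiplication by $X_t$ and right multiplication by $Y_t$.

\begin{lemma}[Free It\^o formula, \cite{BS1}]\label{ito}
Let $X,Y$ be solutions with the same noise and the same laws $\mu_t$. For $\phi,\psi\in C^2$,
\begin{align*}
\frac d{dt}\int\phi(x)\psi(y)\,d\gamma_t
={}&\int\bigl(L_t\phi(x)\psi(y)+\phi(x)L_t\psi(y)\bigr)\,d\gamma_t\\
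&+\iint\J\phi(x,x')\,\J\psi(y,y')\,d\gamma_t(x,y)\,d\gamma_t(x',y').
\end{align*}
\end{lemma}

\begin{proof}
For polynomials, use the It\^o rule $(A\,dS\,B)(A'\,dS\,B')=\tau(BA')AB'\,dt$ and the fact that stochastic integrals have trace zero. The integrated identity is continuous for the $C^2$ norm on an interval containing the spectra, and its integrand is continuous in time.
\end{proof}

The next lemma reduces well-posedness to pathwise uniqueness. It uses the Euler scheme
\[
X^m_t=X_0+\int_0^tb\bigl(X^m_{\lfloor ms\rfloor/m}\bigr)\,ds+S_t .
\]

\begin{lemma}\label{euler}
A solution always exists in a larger filtered space. If pathwise uniqueness holds on $[0,T]$, then $X^m_t$ converges in $L^2$, for each $t\le T$, to a strong solution.
\end{lemma}

\begin{proof}
We have $\|X^m_t-X^m_s\|\le2\sqrt{t-s}+(t-s)\|b\|_\infty$. So removing the delay changes the integrand by $o(1)$ in norm, uniformly on bounded time intervals. In a tracial ultrapower $\mathcal M^\omega$, the process $S$ is a free Brownian motion for $(\mathcal A_t^\omega)$. The quotient map onto $\mathcal M^\omega$ commutes with continuous functional calculus and with Riemann integrals. Hence every sequence $(X^{m_j})_j$ with $m_j\to\infty$ defines a solution in $\mathcal M^\omega$.

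Under pathwise uniqueness, any two such sequences define the same element. Thus $(X^m_t)_m$ is Cauchy in $L^2$. Since it is bounded in norm, its limit belongs to $W^*(X_0,S_s:s\le t)$, and this limit is the solution just constructed.
\end{proof}

\section{The free Fokker--Planck equation with continuous drift}

Taking $Y=X$ and $\psi=1$ in Lemma \ref{ito} gives
\begin{equation}\label{FP}
\frac d{dt}\int\phi\,d\mu_t=\int b\phi'\,d\mu_t+\frac12\iint\J\phi'\,d\mu_t\,d\mu_t .
\end{equation}
A \emph{weak solution} of \eqref{FP} is a weakly continuous path of probability measures satisfying it for all $\phi\in C_b^2(\R)$. Write $F_\mu$ for the distribution function of $\mu$.

\begin{theorem}\label{fp}
Let $b$ be bounded and uniformly continuous, and let $\mu_t,\nu_t$ be weak solutions of \eqref{FP}. Then $t\mapsto\sup_x(F_{\mu_t}(x)-F_{\nu_t}(x))$ is nonincreasing. In particular, the Kolmogorov distance is nonincreasing, and $\mu_0$ determines $\mu_t$ for all $t$.
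\end{theorem}

\begin{proof}
Put $U_\mu(z)=\int\arg(z-x)\,d\mu(x)$ and $p_\mu=-\im G_\mu>0$, where $G_\mu=\int R_z\,d\mu$. Then $\partial_EU_\mu=-p_\mu$ and $\partial_\eta U_\mu=\re G_\mu$. By \eqref{FP},
\[
\partial_tU_{\mu_t}=p_{\mu_t}\,\partial_\eta U_{\mu_t}+\int b\,\eta|R_z|^2\,d\mu_t .
\]
The function $u(t,z)=(U_{\nu_t}(z)-U_{\mu_t}(z))/\pi$ is the Poisson extension of $F_{\mu_t}-F_{\nu_t}$.

Fix $T$ and $m>\sup(F_{\mu_0}-F_{\nu_0})\ge0$. By tightness, there is $\Lambda$ such that $u\le m/2$ whenever $t\le T$, $|E|\ge\Lambda$ and $\eta\le1$. Choose $h>0$ so that $b$ varies by at most $m/(2\Lambda)$ over distances at most $h$.

Fix $\eta\le 1$, and suppose that $u(t,\cdot+i\eta)$ attains a maximum of at least $m$ at $E$. Then $|E|<\Lambda$, and $p_{\mu_t}=p_{\nu_t}=:p$ at $E+i\eta$. The Poisson formula gives, at that point,
\[
\pi\partial_\eta u=\int\frac{u(t,y+i\eta)-u(t,E+i\eta)}{(y-E)^2}\,dy
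\le-\frac m2\int_{|y|\ge\Lambda}\frac{dy}{(y-E)^2}\le-\frac m\Lambda .
\]
Splitting the next integral at $|x-E|=h$, we obtain
\begin{align*}
\pi\partial_tu&=\pi p\,\partial_\eta u+\int(b(x)-b(E))\,\eta|R_z(x)|^2\,d(\nu_t-\mu_t)(x)\\
&\le-\frac{pm}\Lambda+\frac{pm}\Lambda+\frac{4\|b\|_\infty\eta}{h^2}.
\end{align*}
So $\partial_tu\le C\eta$ there, with $C$ independent of $\eta$.

If $u-(C+1)\eta t$ exceeded $m$ on $[0,T]\times(\R+i\eta)$, it would attain its maximum at a positive time, where $\partial_tu\ge(C+1)\eta$. This is impossible, so $u\le m+(C+1)\eta T$. Let $\eta\to0$, and then decrease $m$. The same argument can be started at any time.
\end{proof}

We record a consequence. If $b_m\to b$ uniformly and $\mu_0$ is a fixed compactly supported law, the corresponding laws $\mu^m_t$ converge weakly to $\mu_t$, uniformly on bounded time intervals. Indeed, they are uniformly supported and equicontinuous on such intervals, and every limit solves \eqref{FP}.

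\section{A substitute for the Lusin--Lipschitz property}\label{lusin}

The distance $\|X-Y\|_2$ controls $b(X)-b(Y)$ linearly only for Lipschitz $b$. We use instead a quantity which compares $X$ and $Y$ at every spectral scale.

\begin{definition}
Let $\gamma$ be a compactly supported probability measure on $\R^2$ with equal marginals. For $0\le\delta<1$, set
\[
\B(f,h)=\int f(x)\bigl(h(x)-h(y)\bigr)\,d\gamma,\qquad
D(z)=\B(R_z,\overline{R_z}),\qquad
\N_\delta=\sup_{z\in\Cp}\eta^{2+\delta}|D(z)| .
\]
\end{definition}

The supremum is finite, since $|D|\le\min(2\eta^{-2},C\eta^{-3})$ with $C$ depending only on the support. Equality of the marginals gives
\begin{equation}\label{q}
\int q_z\,d\gamma=2\eta^2\re D(z)\le2\N_\delta\,\eta^{-\delta},\qquad
q_z(x,y)=\frac{\eta^2(x-y)^2}{|z-x|^2|z-y|^2}.
\end{equation}
In particular, $\N_\delta=0$ exactly when $\gamma$ is carried by the diagonal.

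Fix $a\in(\delta,1)$, $E\in\R$ and $r>0$, and put $\varrho(x)=r+|x-E|$. Let $\|f\|_\hol$ be the least $A$ such that
\[
|f|\le A/\varrho,\qquad |f(x)-f(y)|\le A|x-y|^a\varrho(x)^{-1-a}\quad\text{for }|x-y|\le\varrho(x)/2 .
\]
For locally absolutely continuous $h$, let $\|h\|_\var$ be the least $A$ such that
\[
|h|\le A/\varrho,\qquad\int_{\{\varrho\ge\ell\}}|h'|\le A/\ell\quad\text{for }\ell\ge r .
\]
Both norms are at most $CA$ for a function bounded by $A/\varrho$ whose derivative is bounded by $A/\varrho^2$.

\begin{lemma}\label{bil}
With $C$ depending only on $a$ and $\delta$,
\[
|\B(f,h)|+|\B(h,f)|\le C\,\N_\delta\,r^{-2-\delta}\,\|f\|_\hol\|h\|_\var .
\]
\end{lemma}

\begin{proof}
Exchanging the coordinates of $\gamma$ transposes $\B$ and conjugates $D$, so it suffices to bound $\B(f,h)$. By translation and scaling, assume that $E=0$, $r=1$ and both norms equal one.

We have $\int_\R|fh'|\le1$ and $\int_\R R_i\overline{R_i'}=i\pi/2$. Choose $c$, with $|c|\le1$, such that $fh'-cR_i\overline{R_i'}$ has integral zero. Its primitive $\Psi$ vanishing at both infinities satisfies $|\Psi|\le C\varrho^{-2}$. As the marginals agree, $\B(f,h)=cD(i)+\int\Phi\,d\gamma$, where
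\[
\Phi(x,y)=f(x)(h(x)-h(y))-cR_i(x)\bigl(\overline{R_i(x)}-\overline{R_i(y)}\bigr)-\Psi(x)+\Psi(y).
\]
Since $|D(i)|\le\N_\delta$, it remains to bound $\int|\Phi|\,d\gamma$.

Suppose first that $|x-y|>\varrho(x)/2$. Then also $|x-y|\ge\varrho(y)/3$. Choose $j\ge0$ with $2^j\le\min(\varrho(x),\varrho(y))<2^{j+1}$. We have $|\Phi|\le C4^{-j}$ and $q_{i2^j}(x,y)\ge1/576$. On these pairs, therefore, $|\Phi|\le C\sum_{j\geq 0}4^{-j}q_{i2^j}$. They contribute at most $C\N_\delta$ by \eqref{q}.

Suppose next that $|x-y|\le\varrho(x)/2$, and put $w=|h'|+|R_i'|$. Writing $\Phi$ as an integral from $y$ to $x$ gives
\[
|\Phi(x,y)|\le C|x-y|^a\varrho(x)^{-1-a}\Bigl|\int_y^xw\Bigr| .
\]
If $v$ lies between $x$ and $y$ and $|x-y|\le\ell\le2|x-y|$, then $q_{v+i\ell}(x,y)\ge1/16$, $\varrho(v)\asymp\varrho(x)$ and $\ell\le2\varrho(v)$. Hence
\[
|\Phi(x,y)|\le C\int_\R\int_0^{2\varrho(v)}q_{v+i\ell}(x,y)\,\ell^{a-1}\,d\ell\;\frac{w(v)}{\varrho(v)^{1+a}}\,dv .
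\]
By \eqref{q} and $a>\delta$, these pairs contribute at most $C\N_\delta\int w\varrho^{-1-\delta}\le C\N_\delta$.
\end{proof}

Now let $X,Y$ be solutions on $[0,T]$ with the same noise and $X_0=Y_0$. By Theorem \ref{fp}, each $\gamma_t$ has equal marginals. We write $D_t$ for the corresponding function and put
\[
\N^*=\sup_{t\le T}\N_\delta(\gamma_t)<\infty .
\]
Pathwise uniqueness amounts to $\N^*=0$.

A \emph{characteristic} is a $C^1$ path $z_s=E_s+i\eta_s$ in $\Cp$ with $\dot z_s=G_s(z_s)+b(E_s)$. Along it we abbreviate $R=R_{z_s}$ and $n=n_s=n_s(z_s)$. Since $\dot\eta=-n\eta$, the imaginary part increases backward in time. By Peano's theorem, each $z\in\Cp$ is thus the endpoint of a characteristic on $[0,t]$.

Assume that the drift at time $s$ satisfies $[b]_\alpha\le H(s)$, with $H$ continuous. Define the continuous functions
\[
r_s=\dist(z_s,\Sigma_s)=\|R_{z_s}(X_s)\|^{-1},\qquad\kappa_s=H(s)\,r_s^{\alpha-1}.
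\]

\begin{lemma}\label{plain}
If $0\le\delta<\alpha<1$, then along every characteristic
\[
\eta_t^{2+\delta}|D_t(z_t)|\le C(\alpha,\delta)\,\N^*\int_0^t\kappa_s\,ds .
\]
\end{lemma}

\begin{proof}
We have $e:=(\partial_s+L_s)R=(b-b(E))R^2$. Put $K=\int R(x)\overline{R(y)}\,d\gamma_s$, so that $D=n-K$ and $|K|\le n$. Apply Lemma \ref{ito} to $(X,X)$ and to $(X,Y)$, and subtract. This gives
\[
\dot D=(n+K)D+\B(e,\overline R)+\B(R,\overline e).
\]
On $\Sigma_s$, the function $R$ agrees with $\widehat R(x)=(\bar z-x)/\max(|z-x|,r_s)^2$. For the parameters $a=\alpha$, $E=E_s$, $r=r_s$, we have $\|\widehat R\|_\var\le C$ and $\|(b-b(E))\widehat R^2\|_\hol\le C\kappa_s$. Since $\eta\le r_s$, Lemma \ref{bil} yields
\[
\frac d{ds}(\eta^{2+\delta}D)=(K-(1+\delta)n)\,\eta^{2+\delta}D+O(\kappa_s\N^*).
\]
The coefficient has nonpositive real part, and $D_0=0$.
\end{proof}

\section{A free Zvonkin theorem}

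We first recall the classical statement.

\begin{classical}[Zvonkin \cite{Zv}, Veretennikov \cite{Ve}]
If $b:\R^k\to\R^k$ is bounded and Borel and $B$ is a Brownian motion, then $dx_t=b(x_t)\,dt+dB_t$ has a pathwise unique strong solution from every initial point.
\end{classical}

In the free case we impose the following condition on the initial law.

\begin{definition}
A compactly supported law $\mu_0$ is \emph{elliptic} for $b$ if
\[
\liminf_{\Cp\ni z\to x}|G_0(z)+b(x)|>0\qquad\text{for every }x\in\Sigma_0 .
\]
\end{definition}

\begin{remark}
A finitely supported law is elliptic for every $b$, because $|G_0|\to\infty$ at each atom. So is a law supported on finitely many disjoint compact intervals, with a density bounded below on them. Indeed, $|\im G_0|$ is bounded below just above the intervals, and $|\re G_0|\to\infty$ when an endpoint is approached from outside. The standard semicircular law is elliptic exactly when $b(2)\ne-1$ and $b(-2)\ne1$.
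\end{remark}

\begin{theorem}\label{main}
Let $0<\alpha<1$, let $b$ be bounded, $\alpha$-H\"older and independent of time, and let $\mu_0$ be elliptic for $b$. Then \eqref{sde} is well posed on $[0,T]$ for some $T>0$. In particular, this holds for every such $b$ when $X_0$ is a scalar or has finite spectrum.
\end{theorem}

Lemma \ref{plain} is not enough here. A characteristic approaching a square-root edge at time $t$ has $r_s\asymp(t-s)^2$, so $\int\kappa$ is not uniformly bounded when $\alpha\le1/2$. We will use the motion of the edge to average the drift, by straightening the complex vector field $G+b$.

\subsection{Corrected resolvents}

Set $a=\alpha/4$ and $\delta=\alpha/8$. By compactness, there are $c_0>0$ and $\lambda_0\in(0,1/2)$ such that
\[
|G_0(z)+b(E)|\ge3c_0\qquad\text{if }\dist(z,\Sigma_0)\le\lambda_0 .
\]
We choose them so that this also holds for all sufficiently close mollifications of $b$.

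We will fix a small $\eps>0$, and then a small $T\le1$. Constants denoted by $C$, or implicit in $O(\cdot)$, depend only on $\alpha$, $\|b\|_{C^\alpha}$, $c_0$, $\lambda_0$ and $\Sigma_0$. Constants $C_\eps$ may also depend on $\eps$.

Take a smooth $\chi_0$ equal to one on $[-4,4]$ and supported in $[-5,5]$. Since $2a<\alpha$, we can choose $\lambda=\lambda(\eps)\le\lambda_0$ so that, for every $E_0\in\R$,
\begin{equation}\label{beta}
\beta(x)=(b(x)-b(E_0))\,\chi_0\Bigl(\frac{x-E_0}\lambda\Bigr)\quad\text{satisfies}\quad\|\beta\|_{C^{2a}}\le\eps .
\end{equation}
We require $2\sqrt T+T\|b\|_\infty\le\lambda/10$.

For $z=E+i\eta$, put $E^+=E+\eta$. Extend a function $\phi$ from $\R$ to $\Cp$ by
\[
\widetilde\phi(z)=\phi(E)+i\bigl(\phi(E^+)-\phi(E)\bigr).
\]
The identity extends to the identity, and $|\widetilde\phi(z)-\phi(x)|\le2\|\phi'\|_\infty|z-x|$ for Lipschitz $\phi$.

In this section, a \emph{curve} is a $C^1$ path in $\Cp$, defined on some $[0,t]\subset[0,T]$, such that
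\[
\dot z_s=g_s+\widetilde b(z_s),\qquad g_s=G_s(z_s).
\]
Equivalently,
\begin{equation}\label{feet}
\dot E=b(E)+\re g,\qquad\dot E^+=b(E^+)+\re g+\im g .
\end{equation}
We keep the abbreviations $R$ and $n$. Along a curve, $(\partial_s+L_s)R=(b-\widetilde b(z))R^2$. Integrating against $\mu_s$ and using Jensen's inequality, we get
\begin{equation}\label{speed}
|\dot g|\le C\min(n,n^{1-\alpha/2}),\qquad|\dot z|\le C+\sqrt n .
\end{equation}
Call a curve \emph{slow} if $\int_0^tn^{1-\alpha/2}\,ds\le T^{\alpha/4}$. For small $T$, slow curves satisfy
\[
|z_s-z_0|\le\lambda/10,\qquad|g_s-g_0|\le c_0 .
\]
Call a curve \emph{inner} if it is slow and $\dist(z_0,\Sigma_0)\le\lambda$.

Given an inner curve, take $\beta$ from \eqref{beta} with $E_0=\re z_0$, and define
\[
v_s=g_s+b(E_0),\qquad f_s(x)=\int_{E_0}^x\frac{v_s}{v_s+\beta(y)}\,dy,\qquad
\psi_s(x)=\frac1{\widetilde f_s(z_s)-f_s(x)} .
\]
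The function $\psi$ is our corrected resolvent. Primes denote derivatives in $x$, and dots derivatives in time. Since $|v_s|\ge2c_0$, \eqref{beta} and \eqref{speed} give
\begin{equation}\label{fbounds}
\|f'-1\|_{C^{2a}}\le C\eps,\qquad\|\dot f'\|_\infty\le C\eps n .
\end{equation}
We also set
\[
\widehat\eta=|f(E^+)-f(E)|,\qquad\Gamma(x)=\int\psi(x')\J f(x,x')\,d\mu_s(x').
\]
Finally, fix a smooth compactly supported $\chi$ equal to one within distance $2+\|b\|_\infty$ of $\Sigma_0$. Multiplying by $\chi$ does not change $\B$. Along an inner curve, the norms of Section \ref{lusin} are taken with $E=E_s$ and $r=\eta_s$, so that $\varrho(x)\asymp|z_s-x|$.

\begin{lemma}\label{corr}
Along an inner curve, the following hold.
\begin{enumerate}
\item[(i)] $\psi=R(1+O(\eps))$, $\psi'=R^2(1+O(\eps))$, $\widehat\eta=\eta(1+O(\eps))$, and $\frac d{ds}\log\widehat\eta=-n(1+O(\eps))$.
\item[(ii)] If $\int_I|R|\,d\mu_s\le M|I|^{1-\delta}$ for all open intervals $I$, then $\Gamma\in C^1$ and $\|\Gamma'\|_{C^a}\le C\eps M$.
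\item[(iii)] If the hypothesis of (ii) holds, or if $b$ is smooth, then $e=(\partial_s+L_s)\psi$ satisfies
\[
|e|\le\bigl(C\eps n+C\|\Gamma'\|_\infty+C_\eps\bigr)|\psi|,\qquad
\|\chi e\|_\hol\le C\eps n+C\|\Gamma'\|_{C^a}+C_\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first three estimates follow from \eqref{fbounds} and $\psi'=f'\psi^2$. On $J=[E_0-4\lambda,E_0+4\lambda]$ we have $f'\cdot(g+b)=v$. Hence a point $y_s\in J$ moving with velocity $b(y)+\xi$ satisfies
\begin{equation}\label{straight}
f'(y)\dot y=v+f'(y)(\xi-g).
\end{equation}
Both $E$ and $E^+$ stay in $J$. By \eqref{feet}, their values of $\xi-g$ are $-i\im g$ and $(1-i)\im g$. Together with \eqref{fbounds}, this gives $\frac d{ds}(f(E^+)-f(E))=-\eta n(1+O(\eps))$, as required.

(ii) The kernel $k(x,x')=\partial_x\J f(x,x')$ equals $(f'(x)-\J f(x,x'))/(x-x')$. Its numerator vanishes at $x=x'$ and has $2a$-H\"older seminorm at most $C\eps$ in $x$. Therefore
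\begin{align}
|k(x,x')|&\le C\eps|x-x'|^{2a-1},\label{kernel}\\
|k(x,x')-k(y,x')|&\le C\eps|x-y|^a\bigl(|x-x'|^{a-1}+|y-x'|^{a-1}\bigr).\notag
\end{align}
For the second bound, subtract the two quotients if $|x-y|\le|x-x'|/2$, and use the first bound otherwise. Since $a>\delta$ and $\Sigma_s$ is bounded, a dyadic decomposition gives
\[
\sup_x\int(1+|x-x'|^{a-1})|R(x')|\,d\mu_s(x')\le CM .
\]
This proves (ii), with $\Gamma'(x)=\int\psi(x')k(x,x')\,d\mu_s(x')$.

(iii) We have $\J\psi(x,x')=\psi(x)\psi(x')\J f(x,x')$, so $L_s\psi=b\psi'+(\psi\Gamma)'$. By \eqref{straight},
\[
\partial_s(1/\psi)=v+P,\qquad
P(x)=(1+i)\im g\,\bigl(f'(E^+)-f'(E)\bigr)+\widetilde{\dot f}(z)-\dot f(x).
\]
Put $b^{\rm out}=b-b(E_0)-\beta$, which vanishes on $J$. Then
\begin{equation}\label{error}
e=\psi^2f'\cdot(\Gamma-g)-\psi^2P+\psi\Gamma'+\psi^2f'b^{\rm out}.
\end{equation}
By \eqref{fbounds}, $|P(E)|\le C\eps n\eta$ and $\|P'\|_\infty\le C\eps n$.

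We claim that $|\Gamma(E)-g|\le C\eps n\eta$. The two integrands are
\[
\psi(x')\J f(E,x')=\frac{1-\psi(x')/\psi(E)}{E-x'},\qquad R(x')=\frac{1-i\eta R(x')}{E-x'} .
\]
The left sides differ by $O(\eps|R|)$, and the right sides by $O(\eps\eta|R|/|E-x'|)$. The smaller of these two bounds is $O(\eps\eta|R|^2)$, which proves the claim.

If $|Q(E)|\le A\eta$ and $\|Q'\|_\infty\le A$, then $|\psi^2Q|\le CA/\varrho$ and $|(\psi^2Q)'|\le CA/\varrho^2$. We apply this to $Q=P$ and $Q=\Gamma-g$. Next, $\|\psi f'b^{\rm out}\|_{C^a}\le C_\eps$, since $|x-z|\ge3\lambda$ outside $J$. The pointwise bound now follows from \eqref{error}. Finally, $\varrho$ is bounded on the support of $\chi$, so $\|\chi mF\|_\hol\le C\|m\|_{C^a}\|F\|_\hol$ for all $m$ and $F$. Taking $m=1$, $f'$, $\Gamma'$ and $\psi f'b^{\rm out}$ gives the second bound.
\end{proof}

\subsection{An a priori estimate on the law}

To use Lemma \ref{corr}, we must show that $\mu_s$ has no concentrations much stronger than those seen from $z_s$.

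\begin{proposition}\label{apriori}
There is a numerical constant $C_*$ with the following property, for $\eps$ and then $T$ small enough. If $t\le T$ and $\dist(z,\Sigma_0)\le\lambda/2$, there is an inner curve with $z_t=z$ such that, for $0<s<t$ and all open intervals $I$,
\begin{align}
n_s&\le\frac4{t-s},\label{A}\\
\int_I|R_{z_s}|\,d\mu_s&\le C_*\,\widehat n_s\,|I|^{1-\delta},\qquad\text{where }\widehat n_s=n_s+\sqrt{n_s/s}.\label{B}
\end{align}
\end{proposition}

\begin{proof}
Suppose first that $b$ is smooth, with $A=\|b'\|_\infty<\infty$. The choices of $\eps$ and $T$ will not depend on $A$. Along curves,
\begin{equation}\label{smooth}
|\dot\eta/\eta+n|\le A,\qquad|\dot n-n^2|\le4An ,
\end{equation}
the second bound coming from Lemma \ref{ito}. By the first bound, every point of $\Cp$ is the endpoint of a curve on $[0,t]$.

Let $\mathcal P(t_1)$ be the following statement: for $t\le t_1$, all curves on $[0,t]$ satisfy \eqref{A}, and all inner ones satisfy \eqref{B}. The statement $\mathcal P(0)$ is empty. We show that $\mathcal P(t_1)$ implies $\mathcal P(t_2)$ for $t_2=\min(t_1+h,T)$, where $h>0$ depends on $A$ and $\eps$ but not on $t_1$.

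\medskip\noindent\emph{Step 1: a differential inequality.}
Consider a curve on $[0,t]$ with $t\le t_2$. If $t>t_1$, then \eqref{smooth} gives $n_s\le4/(t-s)$ on $[t_1,t)$ for small $h$. Together with $\mathcal P(t_1)$, this yields $\int_0^tn^{1-\alpha/2}\le CT^{\alpha/2}$. So the curve is slow when $T$ is small. If it is not inner, it stays at distance at least $\lambda/2$ from $\Sigma_s$, and \eqref{A} holds because $T\le\lambda^2$.

For an inner curve, put $\nu=\int|\psi|^2\,d\mu_s=n(1+O(\eps))$. By Lemma \ref{ito},
\[
\dot\nu=\iint|\J\psi|^2\,d\mu_s\,d\mu_s+2\re\int e\overline\psi\,d\mu_s .
\]
The first term is $\nu^2(1+O(\eps))$. Before time $t_1$, the induction hypothesis and Lemma \ref{corr}(ii) give $\|\Gamma'\|_\infty\le CC_*\eps\widehat n$. After time $t_1$, we use the crude bound $\|\Gamma'\|_\infty\le CA\sqrt n\le\eps n+CA^2/\eps$.

Set $\eps_1=\delta/30<1/240$. By Lemma \ref{corr}(iii), for $\eps$, $T$ and $h$ successively small enough,
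\begin{equation}\label{star}
\Bigl|\frac d{ds}\log\nu-n\Bigr|\le\eps_1\widehat n+k(s),\qquad k\ge0,\quad\int_0^tk\le\frac1{10}.
\end{equation}
We also arrange that the $O(\eps)$ terms in Lemma \ref{corr}(i) are at most $\eps_1$.

\medskip\noindent\emph{Step 2: proof of \eqref{A}.}
Fix $s<t$, and put $y_\sigma=\nu_\sigma^{-1/2}\exp(-\frac12\int_s^\sigma k)$ for $\sigma\in[s,t]$. Then $0.89\le ny^2\le1.01$, so \eqref{star} gives
\[
\dot y\le-\frac1{3y}+\frac{\eps_1}{\sqrt\sigma}.
\]
Thus $y\le M:=y_s+2\eps_1\sqrt{t-s}$, and consequently $0<y_t\le M-(t-s)/(3M)$. It follows that $y_s\ge(3^{-1/2}-2\eps_1)\sqrt{t-s}$, which implies \eqref{A}.

In particular, $\int_0^t\sqrt{n_s/s}\,ds\le2\pi$. For $\sigma\le s$ and $Z=\int_\sigma^sn$, we deduce
\[
\bigl|\log(\nu_s/\nu_\sigma)-Z\bigr|\le\eps_1Z+1,\qquad\log(\widehat\eta_s/\widehat\eta_\sigma)\le-(1-\eps_1)Z .
\]
Below, $\lesssim$ denotes an inequality up to a numerical constant. Since $(1+\delta)(1-\eps_1)\ge1+\eps_1$, we obtain
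\begin{equation}\label{mono}
n_\sigma\lesssim n_s,\qquad\eta_s\lesssim\eta_\sigma,\qquad\eta_s^{1+\delta}n_s\lesssim\eta_\sigma^{1+\delta}n_\sigma .
\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{B}.}
Let $\ell=|I|$. We may assume that $I$ contains a point $x\in\Sigma_s$. If $\ell\ge\lambda/2$, the integral in \eqref{B} is at most $\sqrt{n_s}\le\sqrt T\,\widehat n_s\le\ell^{1-\delta}\widehat n_s$. If $|x-z_s|/2\le\ell<\lambda/2$, it is at most $3\ell n_s$. It remains to treat $\ell<\min(\lambda,|x-z_s|)/2$.

Let $w$ be a curve on $[0,s]$ ending at $x+i\ell$. It is slow by Step 1, hence inner, so Step 2 applies to it. Write $g^w,n^w$ for its associated quantities. Since $g$ and $g^w$ lie in the lower half-plane, the resolvent identity gives
\begin{equation}\label{two}
\max\bigl(|g^w-g|,\ |\im g^w|+|\im g|\bigr)\le|g^w-\overline g|\le|w-\overline z|\sqrt{n\,n^w}.
\end{equation}
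Put $\sigma=\max(0,s-1/n_s)$. By \eqref{mono} for $z$ and \eqref{A} for $w$, we have $\int_\sigma^s(n+\sqrt{n\,n^w})\lesssim1$. We claim that
\begin{equation}\label{close}
|w_\sigma-\overline{z_\sigma}|\lesssim|w_s-\overline{z_s}| .
\end{equation}
If $|w_s-\overline{z_s}|\ge\lambda$, this follows from slowness. Otherwise, the four real points $E$, $E^+$, $\re w$ and $\re w+\im w$ stay in $J$. Let $\Delta$ be the sum of $|f(y)-f(y')|$ over pairs of these points, where $f$ is attached to the curve $z$. Then $\Delta\asymp|w-\overline z|$. By \eqref{feet}, \eqref{straight} and \eqref{two}, each of the four points satisfies $|f'(y)\dot y-v|\lesssim\Delta\sqrt{n\,n^w}$. With \eqref{fbounds}, this gives $|\dot\Delta|\lesssim(n+\sqrt{n\,n^w})\Delta$. Gronwall's lemma proves \eqref{close}.

Now use \eqref{mono} for $w$, where $\im w_\sigma\le1$, and then \eqref{two}, \eqref{close}, \eqref{mono} and \eqref{A}:
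\[
\ell^{1+\delta}n^w_s\lesssim|\im g^w_\sigma|
\le|w_\sigma-\overline{z_\sigma}|\sqrt{n_\sigma n^w_\sigma}
\lesssim|x-z_s|\sqrt{\frac{n_s}{s-\sigma}}\le|x-z_s|\,\widehat n_s .
\]
On the other hand, $\mu_s(I)\le2\ell^2n^w_s$, and $|R_{z_s}|\le2/|x-z_s|$ on $I$. This proves \eqref{B} with a numerical constant which does not depend on the one assumed in $\mathcal P(t_1)$. Taking it as $C_*$ closes the induction, and $\mathcal P(T)$ holds.

\medskip\noindent\emph{Step 4: removing smoothness.}
Apply the result to mollifications $b_m$ of $b$, with the same initial law. Their curves ending at $z$ are slow, hence inner. By \eqref{mono}, their imaginary parts are bounded below by a constant multiple of $\im z$, so they are uniformly Lipschitz. By the consequence of Theorem \ref{fp} noted above, a subsequence converges to a curve for $b$. It is inner, and \eqref{A} and \eqref{B} pass to the limit.
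\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $X,Y$ have the same noise and initial value. By Lemma \ref{euler}, it suffices to prove $\N^*=0$. We will show that, for all $t\le T$ and $z\in\Cp$,
\begin{equation}\label{goal}
\eta^{2+\delta}|D_t(z)|\le(C\eps+C_\eps T)\,\N^* .
\end{equation}
Choosing $\eps$ and then $T$ small gives $\N^*\le\N^*/2$, which proves the theorem.

If $\dist(z,\Sigma_0)\ge\lambda/2$, then for small $T$ a characteristic ending at $z$ stays at distance at least $\lambda/4$ from $\Sigma_s$. In this case \eqref{goal} follows from Lemma \ref{plain}.

Otherwise, take the curve given by Proposition \ref{apriori}. We first check that Lemma \ref{ito} applies to $\psi$, which is only $C^{1,2a}$. On this fixed curve, \eqref{B} gives $\mu_s(I)\le C's^{-1/2}|I|^{1-\delta}$ for some $C'$. Thus, on a bounded interval containing the spectra, $L_s$ maps $C^{1,a}$ to $C^0$ with norm at most a constant times $s^{-1/2}$. Functions in $C^{1,2a}$ are $C^{1,a}$-limits of smooth functions, so the lemma extends to them, with a derivative that is integrable and continuous for $s>0$. The map $s\mapsto\psi_s$ is $C^1$ with values in $C^{1,2a}$, so the chain rule also applies.

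Put
\[
\nu=\int|\psi|^2\,d\mu_s,\qquad K=\int\psi(x)\overline{\psi(y)}\,d\gamma_s,\qquad D^\psi=\B(\psi,\overline\psi)=\nu-K .
\]
As in Lemma \ref{plain}, $\dot D^\psi=\B(e,\overline\psi)+\B(\psi,\overline e)+Q$, where now
\[
Q=\iint\J\psi(x,x')\bigl(\overline{\J\psi(x,x')}-\overline{\J\psi(y,y')}\bigr)\,d\gamma_s(x,y)\,d\gamma_s(x',y').
\]
Let $\phi_x=\psi\cdot\J f(x,\cdot)$, so that $\J\psi(x,\cdot)=\psi(x)\phi_x$. Adding and subtracting $\overline{\J\psi(y,x')}$ in the bracket gives
\[
Q=\int|\psi(x)|^2\,\B(\phi_x,\overline{\phi_x})\,d\mu_s(x)+\int\psi(x)\overline{\psi(y)}\,\B(\phi_x,\overline{\phi_y})\,d\gamma_s(x,y).
\]
Both norms of $\chi\psi$ are at most $C$. The function $\J f(x,\cdot)-1$ has $C^a$ norm at most $C\eps$. By \eqref{kernel}, its derivative has $L^1$ norm at most $C\eps$ on the support of $\chi$. So both norms of $\chi(\phi_x-\psi)$ are at most $C\eps$. Lemma \ref{bil} then gives
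\[
Q=(\nu+K)D^\psi+O(\eps n\,\eta^{-2-\delta}\N^*).
\]
Moreover, $\|\chi e\|_\hol\le C\eps\widehat n+C_\eps$ by Lemma \ref{corr} and \eqref{B}.

Set $W=\widehat\eta^{\,2+\delta}D^\psi$. Using Lemma \ref{bil} once more, we get
\[
|\dot W-c_sW|\le\bigl(C\eps n+C\eps\sqrt{n/s}+C_\eps\bigr)\N^*,\qquad
c_s=\nu+K+(2+\delta)\frac d{ds}\log\widehat\eta .
\]
Since $|K|\le\nu$, Lemma \ref{corr}(i) shows that $\re c_s\le-\delta n/2$ for small $\eps$. This damping is the reason for the extra power $\delta$. Indeed, $W_0=0$ and
\[
\int_0^tn_s\exp\Bigl(-\frac\delta2\int_s^tn\Bigr)ds\le\frac2\delta,\qquad\int_0^t\sqrt{n_s/s}\,ds\le2\pi .
\]
Duhamel's formula therefore gives $|W_t|\le(C\eps+C_\eps T)\N^*$.

Finally, both norms of $\psi-R$ are at most $C\eps$ by Lemma \ref{corr}(i). Hence $|D^\psi-D_t(z)|\le C\eps\eta^{-2-\delta}\N^*$ at time $t$. This proves \eqref{goal}.\qed

\section{Motionless edges and global solutions}

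When the initial law is not elliptic, we can use the noise near the edge in place of the motion of the edge.

\begin{definition}
Let $1\le d<2$. A compactly supported law $\mu$ is \emph{$d$-thick} if there is $c>0$ such that $\mu([x-r,x+r])\ge cr^d$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$.
\end{definition}

For example, a density comparable to the semicircular one is $3/2$-thick. The next lemma controls how fast a characteristic can approach the spectrum. We use $H$, $r_s$ and $\kappa_s$ as in Section \ref{lusin}.

\begin{lemma}\label{edge}
Let $p>2$. If a characteristic satisfies $\int_0^t\kappa\le1/4$, then
\[
n_0\le2/t,\qquad r_s\ge c_p\,r_0\,(1-s/t)^p\quad(0\le s<t),
\]
where $c_p>0$ depends only on $p$.
\end{lemma}

\begin{proof}
For integers $k\ge2$, let $N_k=\int|R|^k\,d\mu_s$, so that $N_2=n$. Write $u=R(x)$ and $w=R(x')$, and let $\langle\cdot,\cdot\rangle$ be the real inner product on $\mathbb C$. We have the identities
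\[
u-w=(x-x')uw,\qquad\frac{u^2}{x-x'}-u^2w=\frac{u-w}{(x-x')^2}.
\]
With these, \eqref{FP} gives
\[
\dot N_k=\frac k2\iint|u|^2|w|^2\,\frac{\langle|u|^{k-2}u-|w|^{k-2}w,\,u-w\rangle}{|u-w|^2}\,d\mu_s\,d\mu_s+\mathcal E_k,
\qquad|\mathcal E_k|\le k\kappa N_k .
\]
The numerator of the quotient equals
\[
\tfrac12(|u|^{k-2}+|w|^{k-2})|u-w|^2+\tfrac12(|u|^{k-2}-|w|^{k-2})(|u|^2-|w|^2).
\]
Since $|u-w|\ge\bigl||u|-|w|\bigr|$, the quotient is at most $\sum_{j=0}^{k-2}|u|^j|w|^{k-2-j}$. For $k=2$ it equals one. Hence
\begin{equation}\label{moments}
|\dot n-n^2|\le2\kappa n,\qquad\dot N_k\le\frac k2\sum_{j=2}^kN_jN_{k+2-j}+k\kappa N_k .
\end{equation}

Let $m_s=n_0^{-1}\exp(-\int_0^sn)$. The first inequality gives $\exp(-1/2)\le-\dot m\le\exp(1/2)$. Since $m_t>0$, we have $m_s\ge\exp(-1/2)(t-s)$. Therefore
\begin{equation}\label{clock}
n_0\le\frac2t,\qquad\exp\int_0^sn=\frac{m_0}{m_s}\le\frac{3t}{t-s}.
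\end{equation}

For $k\ge1$, put $M_k=N_{k+2}/n$. By \eqref{moments},
\[
\dot M_k\le k\Bigl((2n+5\kappa)M_k+\frac32\,n\sum_{j=1}^{k-1}M_jM_{k-j}\Bigr),\qquad M_k(0)\le r_0^{-k}.
\]
Let $\theta=\min(1,(p-2)/12)$ and $\Lambda_s=\frac4{\theta r_0}\exp\int_0^s(pn+5\kappa)$. Because $\sum_{j=1}^{k-1}j^{-2}(k-j)^{-2}\le8k^{-2}$, the functions $\theta k^{-2}\Lambda_s^k$ form a supersolution of this triangular system. They dominate at time zero, so by induction on $k$ they dominate at all times. Thus $r_s^{-1}=\lim_kM_k^{1/k}\le\Lambda_s$, and \eqref{clock} concludes the proof.
\end{proof}

\begin{theorem}\label{thick}
Let $\mu_0$ be $d$-thick, and let $b$ be bounded and $\alpha$-H\"older with $\max(1/2,d-1)<\alpha<1$. Then \eqref{sde} is well posed on $[0,T]$ for some $T>0$.
\end{theorem}

\begin{proof}
Fix $2<p<1/(1-\alpha)$, and consider a characteristic with $\int_0^t\kappa\le1/4$. Thickness at a point of $\Sigma_0$ nearest to $z_0$ gives $n_0\ge c\min(r_0,1)^d/(4r_0^2)$. Since $n_0\le2/t$, we get $r_0\ge c'\min(t^{1/(2-d)},t^{1/2})$. Lemma \ref{edge} then yields
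\begin{equation}\label{I}
\int_0^t\kappa\le I(t):=C\min\bigl(t^{\frac1{2-d}},t^{\frac12}\bigr)^{\alpha-1}\int_0^tH(s)\,(1-s/t)^{-p(1-\alpha)}\,ds ,
\end{equation}
where $C$ depends only on $\alpha$, $p$, $d$ and the thickness constant.

Suppose that $\iota:=\sup_{t\le T}I(t)<1/4$. Applying \eqref{I} to restrictions of a characteristic shows that $\int\kappa$ can never reach $1/4$. So every characteristic ending by time $T$ has $\int\kappa\le\iota$. Lemma \ref{plain}, with $\delta=0$, gives $\N^*\le C(\alpha,0)\,\iota\,\N^*$. Pathwise uniqueness follows as soon as $\iota$ is below a constant depending only on $\alpha$.

For constant $H$ and $t\le1$, we have $I(t)\le CHt^{1-(1-\alpha)/(2-d)}$. The exponent is positive because $\alpha>d-1$. We choose $T$ small and apply Lemma \ref{euler}.
\end{proof}

\begin{corollary}\label{global}
Let $\mu_0$ be $d$-thick and $\max(1/2,d-1)<\alpha<1$. Equation \eqref{sde} is well posed for all time in each of the following cases.
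\begin{enumerate}
\item[(i)] The drift is bounded and $\alpha$-H\"older, and $\mu_0$ is invariant for \eqref{FP}.
\item[(ii)] $b(x)=-x/2+b_1(x)$, where $b_1$ is bounded and $[b_1]_\alpha\le\eps_0$, for a suitable $\eps_0=\eps_0(\alpha,d,\mu_0)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Theorem \ref{fp}, every solution has law $\mu_0$ at all times. We can therefore iterate Theorem \ref{thick} with a fixed time step.

(ii) The process $\sqrt{1+t}\,X_{\log(1+t)}$ solves \eqref{sde} for the free Brownian motion $\int_0^{\log(1+t)}\exp(s/2)\,dS_s$, which generates the same algebras as $S$ after the time change. Its drift is the bounded function $(1+t)^{-1/2}b_1(x/\sqrt{1+t})$. We may thus take $H(s)=\eps_0(1+s)^{-(1+\alpha)/2}$ in the preceding proof. For $t\ge1$, the integral on the right of \eqref{I} is at most $C\eps_0t^{(1-\alpha)/2}$. Hence $\sup_{t>0}I(t)\le C\eps_0$, and that proof applies for every $T$.
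\end{proof}

Case (i) includes thick laws whose conjugate variable is an $\alpha$-H\"older function $-2b$. For these laws in one variable, it weakens the Lipschitz hypothesis under which Dabrowski \cite{Da} constructed stationary strong solutions.

\section{Application to matrix diffusions}

Let $S^N$ be an $N\times N$ Hermitian Brownian motion with entries of variance $t/N$. Let $X_0^N$ be deterministic Hermitian matrices, uniformly bounded in norm, whose spectral measures converge to $\mu_0$. By the classical theorem, the equation $dX^N=b(X^N)\,dt+dS^N$ has a unique strong solution. Write $X^{N,m}$ for its Euler scheme, and use the normalized trace.

\begin{corollary}
Let $b$ be bounded and uniformly continuous. Almost surely, the spectral measure of $X_t^N$ converges to $\mu_t$ for every $t$. Under the hypotheses of Theorem \ref{main} or Theorem \ref{thick}, with the corresponding $T$, the family $(X^N_t,S^N_t)_{t\le T}$ converges almost surely in noncommutative law to $(X_t,S_t)_{t\le T}$, and
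\[
\lim_{m\to\infty}\lim_{N\to\infty}\|X^N_t-X^{N,m}_t\|_2=0\qquad(t\le T).
\]
In the setting of Corollary \ref{global}(i), this holds for every $T$.
\end{corollary}

\begin{proof}
We use two standard consequences of the estimates for Gaussian matrices in \cite{AGZ}, both valid almost surely. First, the exponential tail bound for the norm and L\'evy's maximal inequality give
\[
\limsup_N\ \sup_{s,t\le T,\ |t-s|\le h}\|S^N_t-S^N_s\|\le C\sqrt h .
\]
Second, at rational times, $S^N_t-S^N_s$ is asymptotically free from the earlier values of $(X^N,S^N)$, which are independent of it and bounded in norm. By this we mean that normalized traces of alternating centered products tend to zero.

On this event, along any free ultrafilter, $(X^N,S^N)$ defines a solution $(X,S)$ in the tracial ultraproduct of the matrix algebras, for the filtration it generates. The sequence $(X^{N,m})_N$ represents its Euler scheme $X^m$. Theorem \ref{fp} identifies the law of $X_t$. When pathwise uniqueness holds, Lemma \ref{euler} shows that $X$ is the $L^2$-limit of $X^m$. The joint law of $(X,X^m,S)$ is then determined by $b$ and $\mu_0$. So the limits do not depend on the ultrafilter.
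\end{proof}

\section{Open Questions}

Theorem \ref{main} is local in time. By restarting it, pathwise uniqueness persists for as long as the uniquely determined law $\mu_t$ remains elliptic, or satisfies the hypothesis of Theorem \ref{thick}. We do not know whether uniqueness persists for all time when $X_0$ is a scalar and the bounded H\"older drift is independent of time.

\medskip
The classical theorem allows bounded Borel drifts. Our proofs use continuity in Theorem \ref{fp}, and a positive H\"older exponent in Lemma \ref{bil}. The drift $b=\operatorname{sign}$ would be a natural first test.

\medskip
Finally, the diffusion attached in \cite{Di} to a free moment map has a noise coefficient built from a difference quotient. The factor $\J f$ in our proof has the same form, which suggests that Lemma \ref{bil} may apply to that equation when the moment map has a H\"older second derivative. In several variables, one would first need a replacement for the joint spectral measure $\gamma_t$.

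\begin{thebibliography}{99}\small
\bibitem{AGZ} G. W. Anderson, A. Guionnet, O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry, P.-L. Lions, A spectral dominance approach to large random matrices, \emph{J. Math. Pures Appl.} 164 (2022).
\bibitem{BLL} C. Bertucci, J.-M. Lasry, P.-L. Lions, A spectral dominance approach to large random matrices: part II, arXiv:2402.16376.
\bibitem{Bi} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{BS1} P. Biane, R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, \emph{Probab. Theory Related Fields} 112 (1998).
\bibitem{BS2} P. Biane, R. Speicher, Free diffusions, free entropy and free Fisher information, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001).
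\bibitem{CES} G. Cipolloni, L. Erd\H os, D. Schr\"oder, Mesoscopic central limit theorem for non-Hermitian random matrices, \emph{Probab. Theory Related Fields} 188 (2024).
\bibitem{CD} G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{Da} Y. Dabrowski, A free stochastic partial differential equation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50 (2014), arXiv:1008.4742.
\bibitem{Di} C.-P. Diez, Free Stein kernels, free moment maps, and higher order derivatives, arXiv:2306.00967.
\bibitem{Fi} A. Figalli, Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients, \emph{J. Funct. Anal.} 254 (2008).
\bibitem{GK} I. Gy\"ongy, N. Krylov, Existence of strong solutions for It\^o's stochastic equations via approximations, \emph{Probab. Theory Related Fields} 105 (1996).
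\bibitem{HL} J. Huang, B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, \emph{Probab. Theory Related Fields} 175 (2019).
\bibitem{JKN} D. A. Jekel, T. A. Kemp, E. A. Nikitopoulos, Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$, arXiv:2609.23948.
\bibitem{Ka} V. Kargin, On free stochastic differential equations, \emph{J. Theoret. Probab.} 24 (2011).
\bibitem{LL} C. Le Bris, P.-L. Lions, Existence and uniqueness of solutions to Fokker--Planck type equations with irregular coefficients, \emph{Comm. Partial Differential Equations} 33 (2008).
\bibitem{Pr} E. Priola, Pathwise uniqueness for singular SDEs driven by stable processes, \emph{Osaka J. Math.} 49 (2012).
\bibitem{Sh} D. Shlyakhtenko, Lower estimates on microstates free entropy dimension, \emph{Anal. PDE} 2 (2009).
\bibitem{TTW} H. Tanaka, M. Tsuchiya, S. Watanabe, Perturbation of drift-type for L\'evy processes, \emph{J. Math. Kyoto Univ.} 14 (1974).
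\bibitem{Ve} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Mat. Sb.} 111 (1980).
\bibitem{WY} J. Wei, Z. Yin, Well-posedness and stationary distribution of free stochastic differential equations, arXiv:2606.31528.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Mat. Sb.} 93 (1974).
\end{thebibliography}

\end{document}
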